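\documentclass[a4paper,11pt]{article}
\usepackage{amsmath, amsthm, amssymb}

\def\R{{\mathbb R}}
\def\C{{\mathbb C}}
\def\Z{{\mathbb Z}}
\def\P{{\mathbb P}}
\def\F{{\mathcal F}}
\def\E{{\mathbb E}}
\def\one{{\mathbf 1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Circulant matrices attain the Johnson-Lindenstrauss bound only for polynomially many points}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vyb\'\i ral asked whether a partial circulant matrix composed with a diagonal matrix can embed $n$ points
of a $d$-dimensional space into the optimal dimension $k=O(\varepsilon^{-2}\log n)$.
We settle this question for fixed $\varepsilon$, allowing the generating vector, the diagonal and the set of rows
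to be arbitrary and even to depend on the points. For $n\ge d$ and $\log n=o(d)$, the optimal order is attainable
if and only if $n$ is polynomial in $d$. The lower bound holds over every finite abelian group.
Its proof shows that the embedding property forces the generating vector to behave locally like a random one,
and that this behaviour in turn produces a distorted point. For consecutive rows we show that no choice of the
entries improves Vyb\'\i ral's bound $k=O(\varepsilon^{-2}\log^2n)$ by more than a factor of order
$\log(1/\varepsilon)$ when $n$ is polynomial in $d$.
\end{abstract}

{\bf AMS Classification: }{46B85, 15B05, 68Q17}

{\bf Keywords and phrases: }{Johnson-Lindenstrauss lemma, circulant matrix, Toeplitz matrix,
lower bound, quasi-random hypergraph}

\section{Introduction}

Consider $n$ points $x^1,\dots,x^n\in\C^d$ and a number $\varepsilon\in(0,\frac12)$. By the lemma of Johnson and
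Lindenstrauss \cite{JL}, some matrix $A$ with $k=O(\varepsilon^{-2}\log n)$ rows satisfies
\begin{equation}\label{eq:JL}
(1-\varepsilon)\|x^j\|_2^2\le\|Ax^j\|_2^2\le(1+\varepsilon)\|x^j\|_2^2,\qquad j=1,\dots,n.
\end{equation}
Throughout, logarithms are natural and $c,C$ are positive absolute constants, which may change from line to line.

A Gaussian matrix will do, cf.\ \cite{DG}, but it is expensive to generate, store and apply. Hinrichs and
Vyb\'\i ral \cite{HV} proposed to use instead $k$ rows of a random circulant matrix, multiplied by a diagonal matrix
of random signs. The whole map is then a single convolution. They needed $k=O(\varepsilon^{-2}\log^3n)$.
Vyb\'\i ral \cite{V} lowered this to $O(\varepsilon^{-2}\log^2n)$ for $n\ge d$, observed that his proof works for
any set of rows, and posed the problem of reaching $O(\varepsilon^{-2}\log n)$.

Later, Krahmer, Mendelson and Rauhut \cite{KMR}, using \cite{KW}, obtained
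$k=O(\varepsilon^{-2}\log n\,(\log\log n)^2\log^2d)$, which is better for very large $n$. In the other direction,
Freksen and Larsen \cite{FL} showed that $k\ge c\varepsilon^{-2}\log^2n$ is necessary if the rows are consecutive, the
generating vector and the diagonal consist of independent signs, and $d\ge Cnk$. This is the closest earlier work.
It concerns one particular distribution, and so it leaves many ways out. One may select other rows, as in
\cite{Ro}. One may use a generating vector with a flat spectrum, an algebraic one, or one conditioned to avoid bad
patterns. One may even look at the points before choosing the matrix. Fast maps of optimal dimension are known
in wide ranges of the parameters \cite{AL,JPSSS}, but they are built from more factors.

The aim of this paper is to decide what a single convolution can do when all these choices are free. We work with
the following class.

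\begin{dfn}\label{dfn1}
Let $G$ be a finite abelian group and let $T\subset G$ have $d\ge|G|/2$ elements. We identify $\C^d$ with $\C^T$.
A \emph{convolution matrix} with $k$ rows is a matrix of the form
$$
A_{i,t}=u_i\,a(\omega_i+t)\,v_t,\qquad i=1,\dots,k,\quad t\in T,
$$
where $a:G\to\C$, $\omega_1,\dots,\omega_k\in G$, $u\in\C^k$ and $v\in\C^T$ are arbitrary.
\end{dfn}

The choice $G=T=\Z_d$ gives any $k$ rows of any circulant matrix, with diagonal matrices on both sides.
The choice $G=\Z_{2d}$, $T=\{0,\dots,d-1\}$ covers Toeplitz and Hankel matrices. The choice $G=T=\Z_2^m$ covers
all maps $SHD_2HD_1$, where $H$ is the Walsh-Hadamard matrix, $D_1,D_2$ are diagonal and $S$ selects coordinates.

Our main result reads as follows.

\begin{thm}\label{thm1}
There is an absolute constant $s_0$ with the following property. Let $G$ and $T$ be as in Definition \ref{dfn1},
let $n,d\ge 3$ and suppose that
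$$
s:=\min\Bigl\{\frac{\log n}{\log d},\ \frac{d}{\log n}\Bigr\}\ge s_0 .
$$
Then there are unit vectors $x^1,\dots,x^n\in\R^d$ such that every convolution matrix $A$ with $k$ rows and with
$1\le\|Ax^j\|_2^2\le K$ for all $j$ satisfies
$$
K\cdot\max\{k,\log n\}\ge\log n\cdot(\log\log\log s)^{1/3}.
$$
\end{thm}

Thus, as $s\to\infty$, no convolution matrix with $O(\log n)$ rows has bounded distortion on these points.
The points are chosen before the matrix, so the theorem applies in particular to every probability distribution
on convolution matrices. It also separates point sets from subspaces: Yang \cite{Y} recently proved that
$SHD_2HD_1$, with random signs and random coordinates, embeds subspaces with the optimal number of rows.

The condition that $\log n/\log d$ be large cannot be dropped. This is the easy direction, and it follows by adding
one counting step to the argument of \cite{V}.

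\begin{thm}\label{thm2}
Let $\varepsilon\in(0,\frac12)$, $n\ge d\ge 2$ and $x^1,\dots,x^n\in\C^d$. Suppose that
$$
\frac{2\log(24n)}{\varepsilon^2}+\frac{C\log^2n}{\varepsilon\log d}\le k\le d^{1/6}.
$$
Let $\omega_1,\dots,\omega_k$ be uniform in $\Z_d$, let $\varkappa_t$ be uniform signs and let $\Re a(t),\Im a(t)$ be
standard Gaussian variables, $t\in\Z_d$, all of them independent. Then
$A_{i,t}=(2k)^{-1/2}a(\omega_i+t)\varkappa_t$ satisfies \eqref{eq:JL} with probability at least $2/3$.
\end{thm}

For $n\le d^{O(1)}$ this is the optimal order, and as $\varepsilon\to0$ the leading constant is the one in the usual
bound for a full complex Gaussian matrix. The two theorems together give the announced answer.

\begin{cor}\label{cor1}
Fix $\varepsilon\in(0,\frac12)$ and let $n=n(d)\ge d$ satisfy $\log n=o(d)$. Let $k(d)$ be the least number such
that for any $n$ points of $\C^d$ some convolution matrix over $G=T=\Z_d$ with $k(d)$ rows satisfies \eqref{eq:JL}.
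Then
$$
k(d)=O(\log n)\qquad\text{if and only if}\qquad\log n=O(\log d).
$$
\end{cor}

Indeed, Theorem \ref{thm2} gives one implication. If $\log n/\log d$ is unbounded, then $s\to\infty$ along a
subsequence, and we apply Theorem \ref{thm1} with $K=3$ to $(1-\varepsilon)^{-1/2}A$. In the remaining range
$\log n\ge cd$, the identity matrix has $O(\log n)$ rows.

Finally, we return to consecutive rows, the setting of \cite{HV,V,FL}. Here the loss is much larger, and it occurs
already for $n=d$.

\begin{thm}\label{thm3}
Let $d\ge C$, $d\le n\le\exp(d^{4/5})$ and $d^{-1/20}\le\varepsilon\le\frac1{20}$. There are
$x^1,\dots,x^n\in\C^d$ such that every matrix
$$
A_{j,t}=a_{t-j}v_t,\qquad 0\le j<k,\quad 0\le t<d,
$$
with arbitrary complex numbers $a_{1-k},\dots,a_{d-1}$ and $v_0,\dots,v_{d-1}$, which satisfies \eqref{eq:JL}, has
$$
k\ge c\max\Bigl\{\frac{\log^2d}{\varepsilon^2\log(1/\varepsilon)},\ \frac{\log n\,\log d}{\varepsilon}\Bigr\}.
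$$
\end{thm}

For $n\le d^{O(1)}$, the bound of \cite{V} is therefore optimal among all such matrices, up to the factor
$\log(1/\varepsilon)$.

The main difficulty in Theorem \ref{thm1} is that the matrix contains no randomness which we could use to find a
bad pattern. We extract the randomness from the embedding property itself. First, this property bounds the
tails of the sum of the entries of a small, randomly translated submatrix. Second, these tail bounds force the array
$a(t+\omega_1+\dots+\omega_r)$, with $\omega_1,\dots,\omega_r$ running over the rows, to be quasi-random.
Third, as $G$ is commutative, one small submatrix contains each value of this array $r$ times. The sum of its entries then
has heavier tails than the first step allows.

\section{Used techniques}

We collect the standard facts needed below.

\subsection{Nets}
The unit sphere of $\R^m$ contains a $\delta$-net with at most $(1+2/\delta)^m$ points. The norm of a linear map is at
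most twice its maximum on a $\frac12$-net. The norm of a Hermitian matrix is at most twice the maximal modulus of
its quadratic form on a $\frac14$-net, cf.\ \cite[Lemmas 5.2--5.4]{Ve}. As in \cite{BDDW}, we use nets to pass from
finitely many points to all vectors with prescribed supports. Lower bounds for general linear maps which may depend
on the points were proved in \cite{LN}.

\subsection{The Welch bound}
We need the inequality of Welch \cite{W} for vectors which lie only partly in a small subspace. High powers of
inner products were used for Johnson-Lindenstrauss lower bounds by Alon \cite{Al}.

\begin{lem}\label{lem:welch}
Let $z,z'\in\C^k$ be independent, identically distributed and bounded. Let $Q$ be an orthogonal projection of rank
at most $k'$, and suppose that $\|Qz\|_2^2\ge\frac12$ always. Then, for every integer $q\ge1$,
$$
\bigl(\E|\langle z,z'\rangle|^{2q}\bigr)^{1/q}\ge\frac{q}{4e(k'+q)}.
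$$
\end{lem}
\begin{proof}
The matrix $\rho=\E(zz^*)^{\otimes q}$ has squared Frobenius norm $\|\rho\|_F^2=\E|\langle z,z'\rangle|^{2q}$.
Let $\Pi$ be the orthogonal projection onto the symmetric $q$-tensors over the range of $Q$. Its rank is at most
$\binom{k'+q-1}{q}\le(e(k'+q)/q)^q$. It remains to note that
$2^{-q}\le\E\|Qz\|_2^{2q}={\rm tr}(\rho\Pi)\le\|\rho\|_F\sqrt{{\rm rank}\,\Pi}$.
\end{proof}

\subsection{Random signs and Gaussian quadratic forms}
The next two lemmas are used only for Theorem \ref{thm2}. We write $\F_d$ for the unitary discrete Fourier transform
and $D_\varkappa={\rm diag}(\varkappa)$.

\begin{lem}[{\cite[Lemma 3.1]{V}}]\label{lem:flat}
Let $n\ge d\ge 2$, let $x^1,\dots,x^n\in\C^d$ be unit vectors and let $\varkappa$ consist of independent uniform signs.
With probability at least $5/6$, we have $d\,\|\F_dD_\varkappa x^j\|_\infty^2\le C\log n$ for all $j$.
\end{lem}

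\begin{lem}[{\cite[Lemma 1]{LM}}]\label{lem:LM}
Let $\mu_1,\dots,\mu_k\ge0$, let $\gamma_j,\gamma_j'$ be independent standard real Gaussian variables and put
$Z=\frac12\sum_j\mu_j(\gamma_j^2+\gamma_j'^2-2)$. Then, for $\tau>0$,
$$
\P\bigl(|Z|>\sqrt{2\tau}\,\|\mu\|_2+\tau\|\mu\|_\infty\bigr)\le2e^{-\tau}.
$$
\end{lem}

\section{Proof of Theorem \ref{thm1}}

We put
$$
p=\log n,\qquad w=\lfloor\tfrac12\log s\rfloor .
$$
Then $p\ge s\log d\ge e^{2w}$ and $d\ge sp$. We use freely that $s\ge s_0$ is large.

\subsection{The points}
For $y=1,\dots,w$ let
$$
L_y=\lfloor p/(10y)\rfloor\ge p/(20y),\qquad R_y=y^23^yL_y .
$$
Since $R_y\le w3^wp\le sp\le|G|$, we may fix a partition of $G$ into sets with between $R_y$ and $2R_y$ elements.
We call them \emph{$y$-cells}. A \emph{test set} is a set of the form $(P+H)\cap T$, where, for some $y\le w$,
\begin{itemize}
\item $P$ is a subset of a $y$-cell and $|P|=L_y$,
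\item $H\subset G$ and $1\le|H|\le y$.
\end{itemize}
A test set has at most $p/10$ elements. Our points are the $d$ coordinate vectors, together with a $\frac12$-net of the
unit sphere of $\R^B$ for every nonempty test set $B$.

A $y$-cell has at most $\binom{2R_y}{L_y}\le(2ey^23^y)^{L_y}\le e^{4yL_y}\le e^{0.4p}$ subsets of size $L_y$.
So the number of points is at most
$$
d+w\,(2d)^{w+1}e^{0.4p}\,5^{0.1p}\le e^p=n,
$$
because $(w+1)\log(2d)\le2p(\log s)/s$. We repeat points to have exactly $n$ of them.

Let now $A$ be a convolution matrix with $1\le\|Ax^j\|_2^2\le K$ for all $j$. Applying the net estimate to real and
imaginary parts, we obtain
\begin{equation}\label{eq:test}
\|Ax\|_2^2\le8K\|x\|_2^2\quad\text{for every $x\in\C^T$ supported in a test set.}
\end{equation}
Moreover, all columns of $A$ have squared norm in $[1,K]$. We shall use only these two properties.

They are preserved if we replace $u_i$ and $v_t$ by their moduli, if we merge all rows with the same $\omega_i$ into
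one row with weight $(\sum|u_i|^2)^{1/2}$, and if we add zero rows. We may therefore assume that $u,v\ge0$ and that
the rows are indexed by a set $\Omega\subset G$ of size $k\ge p$. The new $k$ is at most twice the old
$\max\{k,p\}$. Hence it is enough to show that
\begin{equation}\label{eq:goal}
\Gamma:=\frac{160Kk}{p}\qquad\text{satisfies}\qquad\log\log\log s\le C\,\Gamma^2\log^2\Gamma .
\end{equation}
Note that $\Gamma\ge160K$ and $k\ge e^{2w}$.

For $\omega\in\Omega$ we put $z(\omega,t)=\sqrt k\,A_{\omega,t}$ if $t\in T$, and $z(\omega,t)=0$ if $t\in G\setminus T$.
The convolution structure enters only through the fact that
\begin{equation}\label{eq:phase}
z(\omega,t)\ \text{is a nonnegative multiple of}\ a(\omega+t).
\end{equation}
In all probabilities and expectations below, $t$ is uniform in $G$, the variables $\omega$ (with any indices) are
uniform in $\Omega$, and all of them are independent. The bounds on the columns give
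\begin{equation}\label{eq:second}
\tfrac12\le\E|z(\omega,t)|^2\le K .
\end{equation}

\subsection{Tail estimates}
For a nonempty $I\subset\Omega$ we write $\varphi_I(t)=|I|^{-1/2}\sum_{\omega\in I}z(\omega,t)$.

\begin{lem}\label{lem:tail}
Let $1\le y\le w$ be an integer.

(i) For every nonempty $I\subset\Omega$ and every $H\subset G$ with $1\le|H|\le y$,
$$
\P_t\Bigl(\sum_{h\in H}|\varphi_I(t+h)|^2>\Gamma y\Bigr)\le e^{-y}.
$$

(ii) For every $\omega\in\Omega$,
$$
\E_t\,|z(\omega,t)|^2\,\one_{\{|z(\omega,t)|^2>\Gamma y\}}\le\Gamma e^{-y}.
$$
\end{lem}
\begin{proof}
A matrix and its transpose have the same norm. So \eqref{eq:test} gives
\begin{equation}\label{eq:dual}
\sum_{t\in P+H}|\varphi_I(t)|^2\le8Kk=\Gamma p/20\le\Gamma yL_y
\end{equation}
whenever $P$ consists of $L_y$ elements of a $y$-cell.

If (i) fails, some $y$-cell contains at least $e^{-y}R_y\ge y^2L_y$ elements $t$ for which the sum exceeds $\Gamma y$.
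As $|H-H|\le y^2$, we can choose greedily $L_y$ of them with pairwise disjoint translates $t+H$. This contradicts
\eqref{eq:dual}.

For (ii) we use \eqref{eq:dual} with $I=\{\omega\}$ and $H=\{0\}$. Fewer than $L_y$ elements of a $y$-cell satisfy
$|z(\omega,t)|^2>\Gamma y$. They are therefore contained in a single set $P$, and together they contribute at most
$\Gamma yL_y\le\Gamma e^{-y}R_y$. We sum over the cells, of which there are at most $|G|/R_y$.
\end{proof}

\subsection{The entries are quasi-random}
The next lemma says that the entries have small discrepancy on cylinder intersections, in the language of Babai,
Nisan and Szegedy \cite{BNS}; cf.\ also \cite{CG}. Its proof uses a pigeonhole argument in the spirit of \cite{KST}.

\begin{lem}\label{lem:disc}
Let $r\ge3$ and $q\ge4$ be integers with $2rq^{r-1}\le w$. Let $h_1,\dots,h_r$ be functions of
$(t,\omega_1,\dots,\omega_r)$ with values in $[0,1]$, such that $h_j$ does not depend on $\omega_j$. Then
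$$
\Bigl|\E\,z(\omega_1,t+\omega_2+\dots+\omega_r)\prod_{j=1}^rh_j\Bigr|\le3\sqrt{\Gamma r/q}.
$$
\end{lem}
\begin{proof}
Writing $h_j=\int_0^1\one_{\{h_j>\tau\}}d\tau$, we may assume that each $h_j$ takes only the values $0$ and $1$. We put
$$
y=2rq^{r-1},\qquad b=(r-1)q^{r-2},\qquad\eta=2\sqrt{\Gamma r/q}.
$$
Take variables $\omega$ and $\omega_{j,l}$, where $2\le j\le r$ and $1\le l\le q$. For
${\bf l}=(l_2,\dots,l_r)\in\{1,\dots,q\}^{r-1}$ let
$$
\sigma_{\bf l}=\sum_{j=2}^r\omega_{j,l_j},\qquad
\chi_{\bf l}=\prod_{j=1}^rh_j(t,\omega,\omega_{2,l_2},\dots,\omega_{r,l_r}).
$$
The expectation in the lemma equals $\E W$, where
$$
W=q^{1-r}\sum_{\bf l}z(\omega,t+\sigma_{\bf l})\chi_{\bf l}.
$$
By \eqref{eq:second} and convexity, $\E|W|^2\le K$. We shall prove that
\begin{equation}\label{eq:W}
\P(|W|>\eta)\le3/q .
\end{equation}
Then the Cauchy-Schwarz inequality gives $\E|W|\le\eta+\sqrt{3K/q}\le3\sqrt{\Gamma r/q}$, as required.

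For ${\bf l}\ne{\bf l}'$, some $\omega_{j,l}$ occurs in $\sigma_{\bf l}$ but not in $\sigma_{{\bf l}'}$, so
$\P(\sigma_{\bf l}=\sigma_{{\bf l}'})\le1/k$. Since $k\ge e^y$, the $\sigma_{\bf l}$ are pairwise distinct except with
probability $q^{2r-2}/k\le1/q$. We fix values of the $\omega_{j,l}$ for which they are distinct, and let
$H=\{\sigma_{\bf l}\}$.

Call $t$ \emph{bad} if $\P_\omega(|W|>\eta)>1/q$. For fixed $t$, the array $\chi=(\chi_{\bf l})$ takes at most $2^b$
values as $\omega$ varies. Indeed, the factor $h_1$ does not depend on $\omega$, and for $j\ge2$ the factor $h_j$ does
not depend on $l_j$ and is thus described by $q^{r-2}$ bits. So for every bad $t$ there is a set
$\Omega_t\subset\Omega$ with
$$
|\Omega_t|\ge\frac{k}{4q2^b}\ge2q,
$$
on which $\chi$ is constant, $|W|>\eta$, and $W$ stays in one quadrant of the complex plane.

Let $I\subset\Omega_t$ have $q$ elements. The sum of the values of $W$ over $\omega\in I$ has modulus greater than
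$q\eta/\sqrt2$, which means that
$$
\Bigl|\sum_{\bf l}\varphi_I(t+\sigma_{\bf l})\chi_{\bf l}\Bigr|>q^{r-1/2}\eta/\sqrt2 .
$$
By the Cauchy-Schwarz inequality,
$$
\sum_{h\in H}|\varphi_I(t+h)|^2>q^r\eta^2/2=\Gamma y .
$$
A uniformly chosen $q$-element subset $I$ of $\Omega$ lies in $\Omega_t$ with probability at least $(8q2^b)^{-q}$.
Averaging Lemma \ref{lem:tail}(i) over $I$, we get
$$
\P_t(t\text{ is bad})\le(8q)^q\,2^{(r-1)q^{r-1}}e^{-2rq^{r-1}}\le1/q,
$$
where we used $q\log(8q)+\log q\le3q^2\le rq^{r-1}$. Adding the three exceptional probabilities gives \eqref{eq:W}.
\end{proof}

\subsection{A submatrix with repeated entries}
We choose the parameters in the following order:
$$
y_0=\lceil\log(4\Gamma)\rceil,\quad M=\sqrt{\Gamma y_0},\quad r=\lceil1000\,\Gamma M^2\rceil,\quad
m=\lceil1000\,rM^4\rceil,\quad\lambda=\frac1{rM},
$$
$$
N=\binom mr,\quad N'=\binom m{r-1},\quad\nu=\frac N{M^4},\quad y_1=16N^2,\quad q=\lceil e^{2y_1}\rceil .
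$$
All of them depend only on $\Gamma$. We claim that
\begin{equation}\label{eq:claim}
w<2rq^{r-1}.
\end{equation}
This gives $\log\log s\le CrN^2$, and hence $\log\log\log s\le Cr\log m\le C\,\Gamma^2\log^2\Gamma$, which is
\eqref{eq:goal}.

Suppose that \eqref{eq:claim} fails. Then Lemma \ref{lem:disc} applies, and Lemma \ref{lem:tail} applies for all
$y\le y_1$. From $rN=(m-r+1)N'$ we obtain $mN'\le2rN$, and therefore
\begin{equation}\label{eq:par}
\nu\ge1000,\qquad N'\le\frac{\nu}{500},\qquad\frac{\lambda^2\Gamma mN'}2\le\frac\nu{1000},\qquad
\lambda mN'\sqrt{\Gamma y_1}\le\frac{y_1}2 .
\end{equation}

Take variables $t,\omega_1,\dots,\omega_m$ and write $\sigma_F=\sum_{i\in F}\omega_i$ for $F\subset\{1,\dots,m\}$.
We consider the sum
$$
S=\sum_{|F|=r-1}\ \sum_{i=1}^mz(\omega_i,t+\sigma_F).
$$
Each of its $mN'$ terms is distributed as $z(\omega,t)$. Let $\tilde z=z\,\one_{\{|z|^2\le\Gamma y_1\}}$ and let
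$\tilde S$ be the same sum with $\tilde z$ in place of $z$. We shall show that
\begin{equation}\label{eq:two}
e^{\nu/128}-1\le\E\,e^{\lambda|\tilde S|}\le e^{3\nu/1000}+1 .
\end{equation}
This is impossible for $\nu\ge1000$, so it will finish the proof.

\medskip
{\it The upper bound in \eqref{eq:two}.}
Except with probability $(N')^2/k\le e^{-y_1}$, the $\omega_i$ are pairwise distinct and so are the $\sigma_F$ with
$|F|=r-1$. In that case, with $I=\{\omega_1,\dots,\omega_m\}$,
$$
|S|^2=m\Bigl|\sum_F\varphi_I(t+\sigma_F)\Bigr|^2\le mN'\sum_F|\varphi_I(t+\sigma_F)|^2 .
$$
Let $Y$ be the least integer $y\ge N'$ with $|S|^2\le\Gamma mN'y$. By Lemma \ref{lem:tail}(i),
$$
\P(Y>y)\le2e^{-y},\qquad N'\le y\le y_1 .
$$
The inequality between the geometric and arithmetic means and \eqref{eq:par} give $\lambda|S|\le\nu/1000+Y/2$.
So the event $\{\tilde S=S,\ Y\le y_1\}$ contributes to $\E e^{\lambda|\tilde S|}$ at most
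$$
e^{\nu/1000}\Bigl(e^{N'/2}+\sum_{y>N'}2e^{1-y/2}\Bigr)\le e^{\nu/1000+N'}\le e^{3\nu/1000}.
$$
Lemma \ref{lem:tail}(i) also gives $\P(\tilde z\ne z)\le e^{-y_1}$. Thus the complementary event has probability at
most $(mN'+2)e^{-y_1}$. As $\lambda|\tilde S|\le y_1/2$ by \eqref{eq:par}, it contributes at most $1$.

\medskip
{\it The lower bound in \eqref{eq:two}.}
Let $\theta$ be uniform on the unit circle and independent of everything else. For subsets $E,F$ of $\{1,\dots,m\}$
with $|E|=r$ and $|F|=r-1$ we put
$$
X_E=\lambda\,\Re\Bigl(\theta\sum_{i\in E}\tilde z(\omega_i,t+\sigma_{E\setminus\{i\}})\Bigr),\qquad
X'_F=\lambda\,\Re\Bigl(\theta\sum_{i\in F}\tilde z(\omega_i,t+\sigma_F)\Bigr).
$$
Then $\lambda\Re(\theta\tilde S)=\sum_EX_E+\sum_FX'_F$.

We use the function $g(x)=e^x-x$. It satisfies
\begin{equation}\label{eq:g}
1\le g(x)\le e^{|x|}\qquad\text{and}\qquad\log g(x)\ge\tfrac14\min\{x^2,1\}.
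\end{equation}
The last inequality holds because $g(x)\ge1+x^2/3$ on $[-1,1]$ and $g$ is monotone on both half-lines.
We first show that
\begin{equation}\label{eq:swap}
\Bigl|\E\prod_Ee^{X_E}\prod_Fe^{X'_F}-\E\prod_Eg(X_E)\prod_Fe^{X'_F}\Bigr|\le1 .
\end{equation}

Replace the factors $e^{X_E}$ by $g(X_E)$ one at a time. The step belonging to $E$ changes the expectation by
$\E(X_E\Phi)$, where $\Phi$ is the product of all the other factors. We fix $\theta$ and the $\omega_i$ with
$i\notin E$. Every factor of $\Phi$ is indexed by a set which does not contain $E$, so for some $j\in E$ it does not
depend on $\omega_j$. By \eqref{eq:g} and \eqref{eq:par}, the product of the suprema of these factors is at most
$e^{y_1/2}$. Hence
$$
\Phi=e^{y_1/2}\prod_{j\in E}h_j,
$$
where $0\le h_j\le1$ and $h_j$ does not depend on $\omega_j$. Lemma \ref{lem:tail}(ii) gives
$\E|z-\tilde z|\le\Gamma e^{-y_1}$. Applying Lemma \ref{lem:disc} to each of the $r$ terms of $X_E$, we find
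$$
|\E(X_E\Phi)|\le\lambda r\,e^{y_1/2}\bigl(3\sqrt{\Gamma r/q}+\Gamma e^{-y_1}\bigr)\le4Ne^{-8N^2},
$$
since $\lambda r\le1$ and $\Gamma\le r\le N$. Summing over the $N$ steps proves \eqref{eq:swap}.

Averaging over $\theta$ shows that $\E X'_F=0$. So \eqref{eq:swap}, Jensen's inequality and \eqref{eq:g} yield
\begin{equation}\label{eq:jensen}
1+\E\,e^{\lambda|\tilde S|}\ge\exp\Bigl(\frac14\sum_E\E\min\{X_E^2,1\}\Bigr).
\end{equation}

Now we use \eqref{eq:phase}. The $r$ numbers $z_i=z(\omega_i,t+\sigma_{E\setminus\{i\}})$, $i\in E$, are nonnegative
multiples of the same number $a(t+\sigma_E)$, so there is no cancellation among them. Consequently,
$$
\lambda\Bigl|\sum_{i\in E}\tilde z_i\Bigr|\ge V:=\lambda\sum_{i\in E}|z_i|\one_{\{|z_i|\le M\}},
\qquad\text{and}\qquad V\le1 .
$$
By \eqref{eq:second} and Lemma \ref{lem:tail}(ii) with $y=y_0$, we have $\E|z|^2\one_{\{|z|\le M\}}\ge\frac14$.
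Therefore $\E V\ge\lambda r/(4M)=1/(4M^2)$. Averaging first over $\theta$, we obtain
$$
\E\min\{X_E^2,1\}\ge\tfrac12\E V^2\ge\frac1{32M^4}.
$$
The right-hand side of \eqref{eq:jensen} is thus at least $e^{\nu/128}$. This proves \eqref{eq:two}, and with it
Theorem \ref{thm1}. \qed

\begin{rem}
Because only \eqref{eq:phase} was used, the theorem remains true if the $\omega_i$ are distinct and every entry of $A$
is multiplied by its own nonnegative weight. Also, the lower bounds $\|Ax^j\|_2\ge1$ were used only through
$\|A\|_F^2\ge d$. So the theorem holds, with $bK$ in place of $K$ in the conclusion, for $b$ convolution matrices
placed one below another: we apply the proof to the block of largest Frobenius norm, multiplied by $\sqrt b$.
\end{rem}

\section{Proof of Theorem \ref{thm2}}

The hypothesis implies that $\log n\le k$ and, if $C$ is large, that $d$ is large. We may assume that the $x^j$ are
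unit vectors. Fix signs for which the conclusion of Lemma \ref{lem:flat} holds, fix $j$, and put $y=D_\varkappa x^j$.
Let $y^{(h)}=(y_{t-h})_{t\in\Z_d}$ and let $Y$ be the matrix with rows $y^{(\omega_1)},\dots,y^{(\omega_k)}$. Then
$Ax^j=(2k)^{-1/2}Ya$. As in \cite{V}, the singular value decomposition of $Y$ shows that, for given
$\omega_1,\dots,\omega_k$, the variable $k(\|Ax^j\|_2^2-1)$ is distributed as $Z$ in Lemma \ref{lem:LM}, where
$\mu_1,\dots,\mu_k$ are the squared singular values of $Y$.

By Parseval's identity,
$$
\sum_{h\in\Z_d}|\langle y,y^{(h)}\rangle|^2=d\,\|\F_dy\|_4^4\le C\log n .
$$
So $|\langle y,y^{(h)}\rangle|>1/k$ for at most $Ck^3$ values of $h$. Call a row of $Y$ \emph{exceptional} if its inner
product with some earlier row exceeds $1/k$ in modulus. Given the earlier rows, this has probability at most $Ck^4/d$.
With $b=\lceil7\log(12n)/\log d\rceil$, the probability of having $b$ or more exceptional rows is at most
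$$
(Ck^5/d)^b\le d^{-b/7}\le\frac1{12n}.
$$

Suppose that there are fewer. The Gram matrix of the other rows differs from the identity by at most $1$ in the
Frobenius norm. The exceptional rows add to $Y^*Y$ a positive semidefinite matrix of trace at most $b$. Hence
$\|\mu\|_2\le\sqrt k+1+b$ and $\|\mu\|_\infty\le2+b$. For $\tau=\log(24n)$ we get
$$
\sqrt{2\tau}\,\|\mu\|_2+\tau\|\mu\|_\infty\le\sqrt{2\tau k}+5b\tau
\le\frac{\varepsilon k}2+\frac\tau\varepsilon+5b\tau\le\varepsilon k,
$$
by the assumption on $k$. By Lemma \ref{lem:LM}, the point $x^j$ then violates \eqref{eq:JL} with probability at most
$1/(12n)$. The total probability of failure is at most $\frac16+\frac1{12}+\frac1{12}=\frac13$. \qed

\section{Proof of Theorem \ref{thm3}}

As in \cite{FL}, the difficult vectors live on short intervals. We show that every admissible matrix maps many of them
to slowly varying sequences, and that there is too little room among such sequences.

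Let
$$
J=\lceil d^{1/10}\rceil,\qquad\ell=\lfloor(\log d)/50\rfloor,\qquad L=\lfloor\log n/\log d\rfloor\ge1 .
$$
We choose $LJ+2$ disjoint intervals of length $\ell$ in $\{0,\dots,d-1\}$, which is possible as $\log n\le d^{4/5}$.
For each union of $2L$ of them we take a $\frac14$-net of the complex unit vectors supported there. The number of
points is at most
$$
\binom{LJ+2}{2L}9^{4L\ell}\le(eJ\,81^\ell)^{2L}\le d^L\le n .
$$
If $A$ satisfies \eqref{eq:JL} on these points, then
\begin{equation}\label{eq:block}
|\langle Ax,Ax'\rangle-\langle x,x'\rangle|\le2\varepsilon\|x\|_2\|x'\|_2
\end{equation}
whenever $x$ and $x'$ are together supported on at most $2L$ of the intervals.

\medskip
{\it Step 1. The numbers $|v_t|$ are comparable on almost every interval.}
Let $b_t^2=\sum_{j=0}^{k-1}|a_{t-j}|^2$. By \eqref{eq:block}, $0.9\le|v_t|^2b_t^2\le1.1$ on all the intervals. It also
follows that the part of any row of $A$ belonging to two intervals has squared norm at most $1.1$. So, for each $j$,
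all intervals $B$ except at most one satisfy
$$
\sum_{t\in B}|a_{t-j}|^2/b_t^2\le2/3 .
$$
We keep $LJ$ intervals for which this holds with both $j=0$ and $j=k-1$. The identity
$b_{t+1}^2-|a_{t+1}|^2=b_t^2-|a_{t-k+1}|^2$ gives
$$
\frac{b_{t+1}^2}{b_t^2}\ge1-\frac{|a_{t-k+1}|^2}{b_t^2}\qquad\text{and}\qquad
\frac{b_t^2}{b_{t+1}^2}\ge1-\frac{|a_{t+1}|^2}{b_{t+1}^2}.
$$
We multiply these inequalities and use $\prod(1-\beta_i)\ge1-\sum\beta_i$ for $\beta_i\in[0,1]$. On each of the kept
intervals, $b_t^2$ thus varies by a factor of at most $3$, and $|v_t|$ by a factor of at most $2$.

\medskip
{\it Step 2. Slowly varying images.}
For a kept interval $B$, let $\psi_t$ be the distance from $t$ to the nearer endpoint of $B$ if $t\in B$, and let
$\psi_t=0$ otherwise. We define two vectors supported on $B$ by
$$
x^B_t=\gamma_B\,\psi_t/v_t,\qquad y^B_t=\gamma_B(\psi_{t+1}-\psi_t)/v_t,
$$
where $\gamma_B>0$ is chosen so that $\|x^B\|_2=1$. Since $\sum\psi_t^2\ge c\ell^3$ and $|\psi_{t+1}-\psi_t|\le1$,
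Step 1 gives $\|y^B\|_2\le C/\ell$. The Toeplitz structure implies that
$$
(Ax^B)_{j+1}-(Ax^B)_j=(Ay^B)_j,\qquad 0\le j\le k-2 .
$$
Write $\nabla z=(z_{j+1}-z_j)_{j=0}^{k-2}$. If $x$ is a unit vector in the span of at most $L$ of the $x^B$, then
\eqref{eq:block} gives $\|Ax\|_2^2\ge0.9$ and $\|\nabla Ax\|_2\le C_1/\ell$, with an absolute constant $C_1$.

The eigenvalues of $\nabla^*\nabla$ are $4\sin^2(\pi j/(2k))\ge(2j/k)^2$, $j=0,\dots,k-1$. Let
$k'=\lceil C_1k/\ell\rceil$ and let $Q$ be the orthogonal projection onto the eigenvectors with $j<k'$. For all $x$ as
above we get $\|Ax-QAx\|_2\le\frac12$, and so $\|QAx\|_2^2\ge\frac12$.

\medskip
{\it Step 3. The Welch bound.}
Let $x,x'$ be independent copies of a random vector of this kind. Suppose that an integer $q\ge1$ satisfies
\begin{equation}\label{eq:mom}
\E|\langle x,x'\rangle|^{2q}\le\varepsilon^{2q}.
\end{equation}
Then \eqref{eq:block}, Minkowski's inequality and Lemma \ref{lem:welch} give $9\varepsilon^2\ge q/(4e(k'+q))$.
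As $\varepsilon\le\frac1{20}$, it follows that $k'\ge q/(200\varepsilon^2)\ge2$, and hence
\begin{equation}\label{eq:kq}
k\ge c\,q\,\varepsilon^{-2}\log d .
\end{equation}

First, let $x$ be uniformly distributed on $J$ of the vectors $x^B$. The left-hand side of \eqref{eq:mom} equals $1/J$,
so we may take $q=\lfloor\log J/(2\log(1/\varepsilon))\rfloor\ge1$. This proves the first bound of the theorem.

Second, let $q=\lfloor\varepsilon L(\log J)/4\rfloor$. If $q=0$, then $\log n\le C/\varepsilon$ and the second bound
follows from the first. Otherwise $q\ge\varepsilon L(\log J)/8\ge L/\sqrt J$. We split the kept intervals into $L$
groups of $J$, choose one interval $B_i$ uniformly and independently from each group, and put
$x=L^{-1/2}\sum_ix^{B_i}$. Then $U=L\langle x,x'\rangle$ is binomial with parameters $L$ and $1/J$, and
$\E J^{U/2}\le\exp(L/\sqrt J)\le e^q$. The elementary inequality $U^{2q}\le(4q/(e\log J))^{2q}J^{U/2}$ now gives
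$$
\E U^{2q}\le(4q/\log J)^{2q}\le(\varepsilon L)^{2q}.
$$
So \eqref{eq:mom} holds with $q\ge c\,\varepsilon\log n$, and \eqref{eq:kq} yields the second bound. \qed

\begin{rem}
Two quantitative questions are not decided here. Theorem \ref{thm1} shows that the loss of the best convolution
matrix tends to infinity, but we do not determine its rate, and we do not expect the triple logarithm to be sharp.
We also do not know whether the factor $\log(1/\varepsilon)$ in Theorem \ref{thm3}, which appears in \cite{Al} as well,
can be removed.
\end{rem}

\begin{thebibliography}{99}

\bibitem{AL} N.~Ailon and E.~Liberty, Fast dimension reduction using Rademacher series on dual BCH codes.
\emph{Discrete Comput. Geom.}, 42:615--630, 2009.

\bibitem{Al} N.~Alon, Problems and results in extremal combinatorics I. \emph{Discrete Math.}, 273:31--53, 2003.

\bibitem{BNS} L.~Babai, N.~Nisan and M.~Szegedy, Multiparty protocols, pseudorandom generators for logspace, and
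time-space trade-offs. \emph{J. Comput. Syst. Sci.}, 45:204--232, 1992.

\bibitem{BDDW} R.~Baraniuk, M.~Davenport, R.~DeVore and M.~Wakin, A simple proof of the restricted isometry property
for random matrices. \emph{Constr. Approx.}, 28:253--263, 2008.

\bibitem{CG} F.~R.~K.~Chung and R.~L.~Graham, Quasi-random hypergraphs. \emph{Random Struct. Algorithms},
1:105--124, 1990.

\bibitem{DG} S.~Dasgupta and A.~Gupta, An elementary proof of a theorem of Johnson and Lindenstrauss.
\emph{Random Struct. Algorithms}, 22:60--65, 2003.

\bibitem{FL} C.~B.~Freksen and K.~G.~Larsen, On using Toeplitz and circulant matrices for Johnson-Lindenstrauss
transforms. \emph{Algorithmica}, 82:338--354, 2020; arXiv:1706.10110.

\bibitem{HV} A.~Hinrichs and J.~Vyb\'\i ral, Johnson-Lindenstrauss lemma for circulant matrices.
\emph{Random Struct. Algorithms}, 39:391--398, 2011.

\bibitem{JPSSS} V.~Jain, N.~S.~Pillai, A.~Sah, M.~Sawhney and A.~Smith, Fast and memory-optimal dimension reduction
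using Kac's walk. \emph{Ann. Appl. Probab.}, 32:4038--4064, 2022.

\bibitem{JL} W.~B.~Johnson and J.~Lindenstrauss, Extensions of Lipschitz mappings into a Hilbert space.
\emph{Contemp. Math.}, 26:189--206, 1984.

\bibitem{KST} T.~K\H{o}v\'ari, V.~T.~S\'os and P.~Tur\'an, On a problem of K.~Zarankiewicz. \emph{Colloq. Math.},
3:50--57, 1954.

\bibitem{KMR} F.~Krahmer, S.~Mendelson and H.~Rauhut, Suprema of chaos processes and the restricted isometry property.
\emph{Comm. Pure Appl. Math.}, 67:1877--1904, 2014.

\bibitem{KW} F.~Krahmer and R.~Ward, New and improved Johnson-Lindenstrauss embeddings via the restricted isometry
property. \emph{SIAM J. Math. Anal.}, 43:1269--1281, 2011.

\bibitem{LN} K.~G.~Larsen and J.~Nelson, The Johnson-Lindenstrauss lemma is optimal for linear dimensionality
reduction. In \emph{Proc. 43rd ICALP}, 2016.

\bibitem{LM} B.~Laurent and P.~Massart, Adaptive estimation of a quadratic functional by model selection.
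\emph{Ann. Statist.}, 28:1302--1338, 2000.

\bibitem{Ro} J.~Romberg, Compressive sensing by random convolution. \emph{SIAM J. Imaging Sci.}, 2:1098--1128, 2009.

\bibitem{Ve} R.~Vershynin, Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed
Sensing: Theory and Applications}, pp.~210--268, Cambridge University Press, 2012.

\bibitem{V} J.~Vyb\'\i ral, A variant of the Johnson-Lindenstrauss lemma for circulant matrices.
\emph{J. Funct. Anal.}, 260:1096--1105, 2011; arXiv:1002.2847.

\bibitem{W} L.~R.~Welch, Lower bounds on the maximum cross correlation of signals.
\emph{IEEE Trans. Inform. Theory}, 20:397--399, 1974.

\bibitem{Y} Y.~Yang, Subspace embeddings with the rerandomized SRHT. Preprint, arXiv:2609.13946, 2026.

\end{thebibliography}
\end{document}
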